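# RECOVERING SPARSE GAUSSIAN VECTORS FROM ILL-CONDITIONED MEASUREMENTS VIA BLURRED THRESHOLDING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A\in\mathbb R^{m\times N}$ be an arbitrary matrix, and let $\mathbf x$ have independent centered Gaussian entries on an arbitrary support of size $s$. We observe $A\mathbf x$ in white Gaussian noise of known level $\sigma$, with a known quasi-polynomial bound on the signal-to-noise ratio. We give a randomized polynomial-time algorithm that finds, with probability $1-o(1)$, an $sN^{o(1)}$-sparse vector $\mathbf x^\sharp$ with $\|A(\mathbf x^\sharp-\mathbf x)\|_2^2\le\sigma^2sN^{o(1)}$. The same holds for any $s$-sparse vector after a relative Gaussian perturbation of size $\epsilon\le1$, at the price of a factor $1/\epsilon$. As a consequence, $K\ge1$ jointly $s$-sparse standard Gaussian vectors are recovered exactly from noiseless measurements, with probability $1-o(1)$, as soon as a Restricted Isometry Constant of a suitable order $sN^{o(1)}$ is at most $1-\exp(-\mathrm{polylog}\,N)$. The MUSIC algorithm tolerates such matrices when it is given $s$ vectors. Here one vector is enough.

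*Keywords*— compressive sensing, joint sparsity, sparse regression, ill-conditioned matrices, smoothed analysis

## 1. INTRODUCTION

In Compressive Sensing, the conditions that make recovery possible are much weaker than those known to make it tractable. Both can be expressed through the Restricted Isometry Constant $\delta_s$ of $A\in\mathbb R^{m\times N}$, the least $\delta\ge0$ with

$$(1-\delta)\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2\qquad\text{for all $s$-sparse }\mathbf z.$$

An $s$-sparse vector $\mathbf x$ is determined by $A\mathbf x$ once $\delta_{2s}<1$. Efficient algorithms ask for more. A typical result concerns $K$ vectors with a common support, arranged as the columns of a row-sparse matrix.

**Theorem 1** (Foucart [10]). *If $\delta_{3s}<1/\sqrt3$, then Simultaneous Hard Thresholding Pursuit recovers every $s$-row-sparse $X\in\mathbb R^{N\times K}$ from $AX$ in finitely many iterations.*

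This condition does not involve $K$. The paper [10] goes on to examine what is gained by recovering the columns together instead of one by one. On Gaussian sparse vectors, it finds joint recovery both faster and more reliable.

The most striking known gain lies in the condition on $A$. If $X$ has rank $s$, which requires $K\ge s$, then MUSIC succeeds whenever $\delta_{s+1}<1$, see [8, 5]. For a single vector, the sharp condition for $\ell_1$-minimization is $\delta_t<\sqrt{1-s/t}$ when $t\ge4s/3$, see [2]. The order $t$ must therefore grow like $s/(1-\delta_t)$. The average-case analyses [11, 7] also need a favorable matrix, for instance $\|A_S^\dagger\mathbf a_j\|_2<1$ for all columns $\mathbf a_j$ outside the support $S$. The guarantees of [14] for Gaussian vectors concern the global maximizer of a nonconvex likelihood.

The same gap appears in regression. Exhaustive search achieves $\|A(\mathbf x^\sharp-\mathbf x)\|_2^2\lesssim\sigma^2s\ln N$ for every $A$, whereas efficient methods rely on restricted eigenvalues [1] or on other structure [13]. In the worst case there is a real obstruction. Under a standard complexity hypothesis, for each $c>0$, no polynomial-time algorithm finds an approximate solution with $s2^{(\log N)^{1-c}}$ nonzero entries, even when an exact $s$-sparse solution exists [9].

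We show that this obstruction disappears when the nonzero *values* are Gaussian, while the matrix and the support remain arbitrary. For quasi-polynomial signal-to-noise ratios and success probability $1-1/\ln N$, our algorithm loses only a factor

$$\exp\big(O\big((\ln N)^{5/6}(\ln\ln N)^{1/3}\big)\big)=N^{o(1)}\tag{1}$$

over the sparsity $s$ and over the error $\sigma^2s$. This factor lies below the barrier of [9].

The closest earlier result is due to Chandrasekaran, Meka, and Stavropoulos [3], who treat the complementary model of arbitrary values on a *uniformly random support*. For constant success probability, their error bound has order $\sigma Vs(s+\sqrt{\ln N})\ln\ln\kappa$, where $V$ bounds $\|A\mathbf x\|_2$ and $\kappa$ is a sparse condition number. Their dependence on $N$ is better than ours. Our bound holds on every support, is linear in $s$, and scales essentially like $\sigma^2$ instead of $\sigma V$.

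Several ingredients are borrowed. Sampling from weights that grow on violated tests comes from Clarkson [4], and projecting out randomly chosen columns also appears in [3]. Adding noise in order to reuse data is the principle of [6], and we create the noisy copies by data fission [15]. Our use of exponential random shifts is inspired by [16]. The fitting step is the relaxed greedy algorithm of Jones [12]. The new ingredient is the column-by-column accounting in Lemmas 3 and 4.

## 2. RECOVERY WITH AN ARBITRARY MATRIX

Let $A=[\mathbf a_1|\cdots|\mathbf a_N]$ with $N\ge3$. For an index set $T$, we write $P_T$ for the orthogonal projector onto the orthogonal *complement* of $\mathrm{span}\{\mathbf a_j,\ j\in T\}$. We set

$$\mathbf b_j(T):=P_T\mathbf a_j/\|P_T\mathbf a_j\|_2,$$

with $\mathbf b_j(T):=0$ if $P_T\mathbf a_j=0$.

Fix a nonempty set $S$. The vector $\mathbf x$ vanishes outside $S$, and $\mathbf x_S$ is Gaussian with any mean and any invertible covariance matrix $\Gamma$. For $j\in S$, define

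$$\nu_j:=\big((\Gamma^{-1})_{j,j}\big)^{-1/2},\qquad w_j:=\frac{|\mathbb Ex_j|+\sqrt{\Gamma_{j,j}}}{\nu_j}\ge1.$$

Thus $\nu_j$ is the standard deviation of $x_j$ given the other entries. We observe $\mathbf y=A\mathbf x+\sigma\mathbf g$, where $\mathbf g$ is a standard Gaussian vector independent of $\mathbf x$. The algorithm is given $A$, $\mathbf y$, the noise level $\sigma>0$, and numbers $s,V$ such that

$$\sum_{j\in S}w_j\le s,\qquad\mathbb E\|A\mathbf x\|_2^2\le V^2,\qquad V\ge\sigma.\tag{2}$$

It is not given $S$, the mean, or $\Gamma$. There are two main examples.

- If the entries are independent and centered, with any positive variances, one can take $s=\mathrm{card}(S)$.
- If $x_j=\mu_j(1+\epsilon\zeta_j)$, with arbitrary $\mu_j\ne0$ and independent standard Gaussian $\zeta_j$, one can take $s=(1+1/\epsilon)\,\mathrm{card}(S)$. This is a smoothed model in the sense of [17].

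Given a failure probability $p\in(0,1)$, we put

$$h:=\ln\big(e+\ln(V/\sigma)\big),\qquad t:=\Big\lceil\frac{s}{p^2}\exp\big(C(\ln N)^{5/6}h^{1/3}\big)\Big\rceil,\tag{3}$$

where $C\ge1$ is a sufficiently large absolute constant. The algorithm uses the parameters

$$q:=\frac p{10},\qquad\bar n:=\lceil\ln(V/\sigma)\rceil+1,\qquad r:=1+\big\lceil(\sqrt{\ln N}/h)^{1/3}\big\rceil,$$

$$\tau:=\sqrt{2\ln(4\bar nN/q)},\qquad\gamma:=10\tau r,\qquad J:=(4\bar n)^\gamma,$$

$$L:=\big\lceil\tau(s/q)^{r/(r-1)}(32J)^{r/2}\big\rceil,\qquad D:=\big\lceil6\bar n\tau LJN^{1/r}/q\big\rceil.$$

Note that $r\ge2$ and $\tau\ge1$.

The algorithm first prepares increasingly sharp copies of $\mathbf y$. Draw independent exponential variables $G_1,\dots,G_{\bar n}$ of mean $\gamma$, and set

$$\theta_0:=\frac1{\bar nV^2},\qquad\theta_n:=e^{G_n}\theta_{n-1}.$$

Repeat the draw until

$$\max_ne^{G_n}\le J\qquad\text{and}\qquad\theta_{\bar n}>\frac1{\bar n\sigma^2}.\tag{4}$$

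Let $n_*\ge0$ be the last index with $\theta_{n_*}\le1/(\bar n\sigma^2)$. The vector $\boldsymbol\omega:=\sigma(\sqrt{\theta_1},\dots,\sqrt{\theta_{n_*}})^\top$ has norm at most one. Draw an $m\times n_*$ matrix with independent $\mathcal N(0,I-\boldsymbol\omega\boldsymbol\omega^\top)$ rows, call its columns $\boldsymbol\eta^{[n]}$, and set

$$\mathbf y^{[n]}:=\sqrt{\theta_n}\,\mathbf y+\boldsymbol\eta^{[n]}.$$

Blurred Thresholding Pursuit (BTP) begins with $T^{[0]}=\emptyset$ and counters $f_1=\dots=f_N=0$. For $n=1,\dots,n_*$, it performs three steps.

**(BTP$_1$)** *Sampling.* Let $\pi^{[n]}$ be the probability distribution on $\{1,\dots,N\}$ with $\pi_j^{[n]}$ proportional to $N^{f_j/r}$. Choose $k$ uniformly in $\{0,\dots,D-1\}$. Form $U^{[n]}$ by adding $k$ independent draws from $\pi^{[n]}$ to $T^{[n-1]}$. Set

$$P^{[n]}:=P_{U^{[n]}},\qquad\mathbf b_j^{[n]}:=\mathbf b_j(U^{[n]}),\qquad\mathbf z^{[n]}:=P^{[n]}\mathbf y^{[n]}.$$

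**(BTP$_2$)** *Thresholding.* Increase $f_j$ by one for each index in the *flagged* set

$$F^{[n]}:=\big\{j:\ |\langle\mathbf b_j^{[n]},\mathbf z^{[n]}\rangle|>2\tau\big\}.$$

**(BTP$_3$)** *Pursuit.* Set $\mathbf v_0=0$. For $k=1,\dots,L$, choose $\boldsymbol\phi_k\in\{\pm L\mathbf b_j^{[n]},\ 1\le j\le N\}$ maximizing $\langle\boldsymbol\phi_k,\mathbf z^{[n]}-\mathbf v_{k-1}\rangle$, with a fixed rule for ties, and set

$$\mathbf v_k:=\big((k-1)\mathbf v_{k-1}+\boldsymbol\phi_k\big)/k.$$

Form $T^{[n]}$ by adding to $U^{[n]}$ the indices just chosen, as well as every $j$ with $f_j=r$.

The outputs are $T:=T^{[n_*]}$ and

$$\mathbf x^\sharp\in\operatorname{argmin}\big\{\|\mathbf y-A\mathbf z\|_2,\ \operatorname{supp}(\mathbf z)\subseteq T\big\}.$$

In the degenerate case $t\ge N/p$, we skip the preparation and the iterations and take $T=\{1,\dots,N\}$.

**Theorem 2.** *Let $A\in\mathbb R^{m\times N}$ be any matrix and let $S$ be any nonempty support. Let $\mathbf x_S$ be a nondegenerate Gaussian vector, let $\mathbf y=A\mathbf x+\sigma\mathbf g$ as above, and assume (2). Then, with $t$ given by (3), the outputs of (BTP) satisfy*

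$$\mathrm{card}(T)\le t,\tag{5}$$

$$\sum_{j\in S}\nu_j\|P_T\mathbf a_j\|_2\le\sigma t,\tag{6}$$

$$\|A(\mathbf x^\sharp-\mathbf x)\|_2^2\le\sigma^2t,\tag{7}$$

*with probability at least $1-p$ over $\mathbf x$, $\mathbf g$, and the draws of the algorithm.*

The proof is given in Section 3. If $V/\sigma\le\exp((\ln N)^c)$ for a fixed $c$ and $p=1/\ln N$, then $t/s$ has the form (1). For comparison, least squares on the true support has expected error $\sigma^2\,\mathrm{rank}(A_S)$.

Inequality (6) says that the selected columns approximate *each* column indexed by $S$, although only one combination of them was observed. The set $T$ therefore serves for every vector that shares this support.

**Corollary 1.** *Let $X\in\mathbb R^{N\times K}$, $K\ge1$, have its nonzero rows in $S$. Suppose that its first column $\mathbf x$ and the numbers $s,V,\sigma,p,t$ are as in Theorem 2, with $t<N$ and*

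$$\delta_{t+1}<1-\frac{\sigma^2t^2}{\min_{j\in S}\nu_j^2}.\tag{8}$$

*Let $Y=AX+E$, where $E$ may depend on $X$ and its first column has norm at most $p\sigma$. Run (BTP) on the first column of $Y$ plus an independent $\mathcal N(0,\sigma^2I)$ vector. Let $X^\sharp$ minimize $\|Y-AZ\|_F$ over the matrices $Z$ with nonzero rows in $T$. Then, with probability at least $1-2p$,*

$$S\subseteq T\qquad\text{and}\qquad\|X^\sharp-X\|_F\le\frac{\|E\|_F}{\sqrt{1-\delta_{t+1}}}.$$

*Proof.* Shifting $\mathcal N(0,\sigma^2I)$ by a vector of norm at most $p\sigma$ changes it by at most $p$ in total variation. Hence (5) and (6) hold with probability at least $1-2p$. An index $j\in S\setminus T$ would then satisfy $\|P_T\mathbf a_j\|_2^2\ge1-\delta_{t+1}$, which is incompatible with (6) and (8). Thus $S\subseteq T$. The rows of $X^\sharp-X$ indexed by $T$ then form the matrix $A_T^\dagger E$, and the other rows vanish. □

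When $E=0$, recovery is exact and $\sigma$ is a free parameter. For instance, suppose that the nonzero entries are independent standard Gaussians, and fix $c>0$. Take $V=\sqrt{2s}$, $p=1/\ln N$, and $\sigma=N^{-1}\exp(-(\ln N)^c/2)$. Then $t=sN^{o(1)}$, and (8) holds provided that $t<N$ and

$$\delta_{t+1}\le1-\exp\big(-(\ln N)^c\big).$$

Apart from this margin, passing from one Gaussian vector to the $s$ vectors used by MUSIC lowers the required order of the isometry constant by a factor $N^{o(1)}$ at most.

We measure cost in real arithmetic, with unit cost for elementary functions and random draws. Condition (4) takes at most two attempts on average, as shown below. Updating all the vectors $P_T\mathbf a_j$ after one insertion costs $O(mN)$ operations, and so does one greedy choice. The proof shows that $\bar nL\le\bar nD\le t<N^2$ outside the degenerate case. The expected cost is therefore polynomial in $m$ and $N$.

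Unlike Theorem 1, our guarantee is not uniform in $\mathbf x$. The factor (1) is also too large to be of use in moderate dimensions, and we do not know whether it can be made polylogarithmic.

## 3. PROOF OF THEOREM 2

The difficulty is that $T$ depends on $\mathbf x$. The residual may therefore be almost uncorrelated with a column of $S$ that is still poorly approximated. Blurring prevents this by leaving some randomness in $x_j$ after each iteration. We show that this randomness is unlikely to be used up unless $j$ is flagged. Since $j$ is flagged at most $r$ times, this controls $\|P^{[n]}\mathbf a_j\|_2$ throughout the run.

We start with two elementary facts about (BTP$_1$) and (BTP$_3$).

**Lemma 1.** *Fix $\mathbf u\in\mathbb R^m$, an index set $T$, and a distribution $\pi$. Let $U$ be obtained by adding to $T$ a number $k$ of independent draws from $\pi$, with $k$ uniform in $\{0,\dots,D-1\}$. Then*

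$$\mathbb E\sum_j\pi_j\langle\mathbf b_j(U),\mathbf u\rangle^2\le\frac{\|P_T\mathbf u\|_2^2}{D}.$$

*Proof.* Let $U_k$ be the set after $k$ draws. Adding $j$ to $U_k$ decreases $\|P_{U_k}\mathbf u\|_2^2$ by exactly $\langle\mathbf b_j(U_k),\mathbf u\rangle^2$. Hence

$$\mathbb E\sum_j\pi_j\langle\mathbf b_j(U_k),\mathbf u\rangle^2=\mathbb E\|P_{U_k}\mathbf u\|_2^2-\mathbb E\|P_{U_{k+1}}\mathbf u\|_2^2.$$

Averaging over $k$ gives the claim. □

**Lemma 2.** *Suppose that $\mathbf u=\sum_jc_j\mathbf b_j^{[n]}$ with $\sum_j|c_j|\le L$, and that $|\langle\mathbf b_j^{[n]},\mathbf z^{[n]}-\mathbf u\rangle|\le\tau$ for all $j$. Then (BTP$_3$) yields $\|\mathbf u-\mathbf v_L\|_2^2\le6\tau L$.*

*Proof.* The vector $\mathbf u$ lies in the convex hull of the vectors $\pm L\mathbf b_j^{[n]}$. The choice of $\boldsymbol\phi_k$ thus gives $\langle\mathbf z^{[n]}-\mathbf v_{k-1},\mathbf u-\boldsymbol\phi_k\rangle\le0$, so that

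$$\langle\mathbf u-\mathbf v_{k-1},\mathbf u-\boldsymbol\phi_k\rangle\le\langle\mathbf u-\mathbf z^{[n]},\mathbf u-\boldsymbol\phi_k\rangle\le2\tau L.$$

We also have $\|\mathbf u-\boldsymbol\phi_k\|_2\le2L$ and $k(\mathbf u-\mathbf v_k)=(k-1)(\mathbf u-\mathbf v_{k-1})+(\mathbf u-\boldsymbol\phi_k)$. It follows that

$$k^2\|\mathbf u-\mathbf v_k\|_2^2\le(k-1)^2\|\mathbf u-\mathbf v_{k-1}\|_2^2+4(k-1)\tau L+4L^2.$$

Summing over $k\le L$ gives $\|\mathbf u-\mathbf v_L\|_2^2\le2\tau L+4L\le6\tau L$. □

In the degenerate case $t\ge N/p$, the bounds (5) and (6) are immediate. The bound (7) follows from Markov's inequality, since the expected error is at most $\sigma^2N$. From now on we assume $t<N/p$, which by (3) implies

$$s\le N,\qquad p\ge1/N,\qquad h\le\sqrt{\ln N}.\tag{9}$$

**First step: independent copies.** Consider an *ideal experiment* in which the $G_n$ are drawn only once and all $\bar n$ iterations are run on

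$$\mathbf y^{[n]}=\sqrt{\theta_n}\,A\mathbf x+\mathbf g^{[n]}.$$

Here the $\mathbf g^{[n]}$ are independent standard Gaussian vectors, independent of $\mathbf x$ and of the $G_n$.

Let $\Omega$ be the event (4). Its first requirement fails with probability at most $\bar nJ^{-1/\gamma}=1/4$. Since $1+\gamma>e^3$, its second requirement fails with probability

$$\mathbb P\Big(\sum_nG_n\le2\ln(V/\sigma)\Big)\le(V/\sigma)^2(1+\gamma)^{-\bar n}\le e^{-3}.$$

Hence $\mathbb P(\Omega)\ge1/2$.

In the actual algorithm, given the $G_n$, each coordinate of the family $(\sigma\sqrt{\theta_n}\,\mathbf g+\boldsymbol\eta^{[n]})_{n\le n_*}$ has covariance $\boldsymbol\omega\boldsymbol\omega^\top+(I-\boldsymbol\omega\boldsymbol\omega^\top)=I$. These vectors are therefore independent standard Gaussians, independent of $\mathbf x$. Consequently, the actual pair $(\mathbf x,T)$ has the law of the ideal pair $(\mathbf x,T^{[n_*]})$ conditioned on $\Omega$. Until the last step we work in the ideal experiment, without conditioning.

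Let $\mathcal F_n$ be the $\sigma$-field generated by $G_1,\dots,G_n$, by the draws of (BTP$_1$) up to iteration $n$, and by the *projected* vectors $\mathbf z^{[1]},\dots,\mathbf z^{[n]}$. It determines all sets and counters up to the end of iteration $n$. Let $\mathcal H_n$ be generated by $\mathcal F_{n-1}$, the draws of (BTP$_1$) in iteration $n$, and $G_n$.

**Second step: the randomness left in each entry.** For $j\in S$, define

$$\lambda_j^{[0]}:=\nu_j^{-2},\qquad\lambda_j^{[n]}:=\lambda_j^{[n-1]}+\theta_n\|P^{[n]}\mathbf a_j\|_2^2,\qquad1+\rho_j^{[n]}:=\frac{\lambda_j^{[n]}}{\lambda_j^{[n-1]}}.$$

With $P^{[0]}:=I$, we have

$$\theta_n\|P^{[n]}\mathbf a_j\|_2^2\le\lambda_j^{[n]},\qquad0\le n\le\bar n.\tag{10}$$

This is clear for $n\ge1$. For $n=0$, conditioning on the entries other than $x_j$ shows that $\nu_j^2\|\mathbf a_j\|_2^2\le\mathbb E\|A\mathbf x\|_2^2\le1/\theta_0$.

**Lemma 3.** *Let $j\in S$. Given $\mathcal H_n$, if $\mathbf b_j^{[n]}\ne0$, then $\langle\mathbf b_j^{[n]},\mathbf z^{[n]}\rangle$ is Gaussian with variance at least $1+\rho_j^{[n]}$.*

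*Proof.* We first check by induction that, given $\mathcal F_n$, the vector $\mathbf x_S$ is Gaussian with inverse covariance

$$\Lambda_n=\Gamma^{-1}+\sum_{k=1}^n\theta_kA_S^\top P^{[k]}A_S.$$

Given $\mathcal F_{n-1}$, the new draws and $G_n$ are independent of $\mathbf x$. Thus $\mathbf x_S$ has the same conditional law given $\mathcal H_n$ as given $\mathcal F_{n-1}$. Both $P^{[n]}$ and $\theta_n$ are determined by $\mathcal H_n$. Observing $\mathbf z^{[n]}$ then multiplies the conditional density by a factor proportional to

$$\exp\big(-\tfrac12\|\mathbf z^{[n]}-\sqrt{\theta_n}\,P^{[n]}A_S\mathbf x_S\|_2^2\big),$$

which completes the induction. Note that $(\Lambda_n)_{j,j}=\lambda_j^{[n]}$.

Now put $\mathbf c:=A_S^\top\mathbf b_j^{[n]}$, so that $c_j=\|P^{[n]}\mathbf a_j\|_2$. Given $\mathcal H_n$, the variable

$$\langle\mathbf b_j^{[n]},\mathbf z^{[n]}\rangle=\sqrt{\theta_n}\,\langle\mathbf c,\mathbf x_S\rangle+\langle\mathbf b_j^{[n]},\mathbf g^{[n]}\rangle$$

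is Gaussian with variance $1+\theta_n\mathbf c^\top\Lambda_{n-1}^{-1}\mathbf c$. The Cauchy–Schwarz inequality gives $c_j^2\le(\mathbf c^\top\Lambda_{n-1}^{-1}\mathbf c)\,\lambda_j^{[n-1]}$, and the claim follows. □

A large increase of $\lambda_j$ is thus likely to produce a flag. The random sizes of the jumps $G_n$ ensure that small increases rarely accumulate unnoticed. To make this precise, set $\beta:=(r-1)/(2r)$, $Z_j^{[0]}:=1$, and

$$Z_j^{[n]}:=Z_j^{[n-1]}\times\begin{cases}(1+\rho_j^{[n]})^\beta,&j\notin F^{[n]},\\[2pt]1/2,&j\in F^{[n]}.\end{cases}$$

**Lemma 4.** *For each $j\in S$, the sequence $(Z_j^{[n]})$ is a positive supermartingale with respect to $(\mathcal F_n)$.*

*Proof.* Condition on $\mathcal F_{n-1}$ and on the draws of (BTP$_1$) in iteration $n$. This fixes

$$\rho_0:=\theta_{n-1}\|P^{[n]}\mathbf a_j\|_2^2/\lambda_j^{[n-1]}.$$

The index sets increase with $n$, so (10) gives $\rho_0\le1$. If $\rho_0=0$, then $j$ is not flagged and $Z_j^{[n]}=Z_j^{[n-1]}$. Otherwise, $\rho:=\rho_j^{[n]}=\rho_0e^{G_n}$ has a density proportional to $\rho^{-1-1/\gamma}$ on $[\rho_0,\infty)$.

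Condition further on $G_n$. By Lemma 3, whatever the conditional mean of the tested variable,

$$\mathbb P\big(j\notin F^{[n]}\mid\mathcal H_n\big)\le\frac{4\tau}{\sqrt{2\pi(1+\rho)}}\le\frac{2\tau}{\sqrt{1+\rho}}.$$

We use this bound when $\rho>1$, and we use $(1+\rho)^\beta\le1+\rho/2$ when $\rho\le1$. This gives

$$\mathbb E\Big[\frac{Z_j^{[n]}}{Z_j^{[n-1]}}-1\ \Big|\ \mathcal H_n\Big]\le\psi(\rho):=\begin{cases}\rho/2,&\rho\le1,\\[2pt]2\tau\rho^{-1/(2r)}-1/2,&\rho>1.\end{cases}$$

It remains to average over $G_n$. Since $\rho_0\le1$ and $\psi\ge0$ on $(0,1]$,

$$\int_{\rho_0}^\infty\psi(\rho)\rho^{-1-1/\gamma}\,d\rho\le\int_0^\infty\psi(\rho)\rho^{-1-1/\gamma}\,d\rho\le\frac1{2(1-1/\gamma)}+4\tau r-\frac\gamma2\le1-\tau r<0.\qquad\square$$

**Third step: four likely events.** Set $d_n:=\theta_n\|P_{T^{[n]}}A\mathbf x\|_2^2$ and

$$Q_n:=\mathbf 1_{\{d_{n-1}\le6\tau L\}}\ \theta_{n-1}\sum_j\pi_j^{[n]}\langle\mathbf b_j^{[n]},A\mathbf x\rangle^2.$$

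Each of the following events fails with probability at most $q$.

- **(a)** $|x_j-\mathbb Ex_j|\le\tau\sqrt{\Gamma_{j,j}}$ for all $j\in S$, and $|\langle\mathbf b_j^{[n]},\mathbf g^{[n]}\rangle|\le\tau$ for all $j\le N$ and $1\le n\le\bar n$.
- **(b)** $\sum_{j\in S}w_jZ_j^{[n]}\le s/q$ for all $0\le n\le\bar n$.
- **(c)** $d_0\le1/q$.
- **(d)** $\sum_{n=1}^{\bar n}Q_n\le6\bar n\tau L/(qD)$.

For (a), the vector $\mathbf b_j^{[n]}$ is independent of $\mathbf g^{[n]}$. There are at most $2\bar nN$ inequalities, each failing with probability at most $2e^{-\tau^2/2}=q/(2\bar nN)$.

For (b), Lemma 4 and (2) show that the sum is a positive supermartingale whose initial value is at most $s$. The maximal inequality for such processes applies.

For (c) and (d), we use Markov's inequality. We have $\mathbb Ed_0\le1$, and Lemma 1, applied conditionally on $\mathbf x$ and $\mathcal F_{n-1}$, gives $\mathbb EQ_n\le6\tau L/D$.

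**Fourth step: consequences of these events.** Assume that $\Omega$ and (a)–(d) hold. An index with $r$ flags enters $T^{[n]}$ and is never flagged again, so each index is flagged at most $r$ times. Moreover, $1+\rho_j^{[n]}\le1+e^{G_n}\le2J$. Separating the flagged iterations from the others, we obtain, for $j\in S$,

$$\nu_j^2\lambda_j^{[n]}=\prod_{k=1}^n\big(1+\rho_j^{[k]}\big)\le(2J)^r\big(2^rZ_j^{[n]}\big)^{1/\beta}\le(32J)^r\big(Z_j^{[n]}\big)^{1/\beta},$$

where we used $1/\beta\le4$. Recall that $w_j\ge1$ and $1/(2\beta)=r/(r-1)\ge1$. Then (10) and (b) give, for $0\le n\le\bar n$,

$$\sqrt{\theta_n}\sum_{j\in S}w_j\nu_j\|P^{[n]}\mathbf a_j\|_2\le(32J)^{r/2}\Big(\sum_{j\in S}w_jZ_j^{[n]}\Big)^{r/(r-1)}\le\frac L\tau.\tag{11}$$

For $n\ge1$, consider the vector

$$\mathbf u:=\sqrt{\theta_n}\,P^{[n]}A\mathbf x=\sum_{j\in S}\sqrt{\theta_n}\,x_j\|P^{[n]}\mathbf a_j\|_2\ \mathbf b_j^{[n]}.$$

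By (a), we have $|x_j|\le\tau w_j\nu_j$, so (11) bounds the $\ell_1$-norm of these coefficients by $L$. Since $\mathbf z^{[n]}-\mathbf u=P^{[n]}\mathbf g^{[n]}$, event (a) also provides the second hypothesis of Lemma 2. The projector $P_{T^{[n]}}$ annihilates $\mathbf v_L$ and satisfies $P_{T^{[n]}}P^{[n]}=P_{T^{[n]}}$. Therefore

$$d_n=\|P_{T^{[n]}}(\mathbf u-\mathbf v_L)\|_2^2\le6\tau L.\tag{12}$$

By (c), the bound $d_0\le6\tau L$ holds as well.

We can now count the selected indices. By (a), every $j\in F^{[n]}$ satisfies $\theta_n\langle\mathbf b_j^{[n]},A\mathbf x\rangle^2>\tau^2\ge1$. In view of (12) and $\theta_n\le J\theta_{n-1}$, this yields $\pi^{[n]}(F^{[n]})\le JQ_n$. The total weight $W:=\sum_jN^{f_j/r}$ starts at $N$, and iteration $n$ multiplies it by at most $1+N^{1/r}\pi^{[n]}(F^{[n]})$. By (d) and the definition of $D$, at all times

$$W\le N\exp\Big(N^{1/r}J\sum_nQ_n\Big)\le eN.$$

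An index with $r$ flags has weight $N$, so there are at most two such indices. Since $L\le D/6$, we conclude that

$$\mathrm{card}(T^{[n]})\le\bar n(D-1+L)+2\le2\bar nD,\qquad0\le n\le\bar n.\tag{13}$$

**Last step: return to the algorithm.** On $\Omega$, we have $n_*<\bar n$, hence $\theta_{n_*}\ge1/(\bar nJ\sigma^2)$. Conditionally on $\Omega$, the events (a)–(d) hold together with probability at least $1-8q$. We apply (11), (12), and (13) with $n=n_*$ and use the first step. With probability at least $1-8q$, the actual output satisfies

$$\mathrm{card}(T)\le2\bar nD,\qquad\sum_{j\in S}\nu_j\|P_T\mathbf a_j\|_2\le\sigma D,\qquad\|P_TA\mathbf x\|_2^2\le\sigma^2D.\tag{14}$$

It remains to control the noise in the final least-squares problem. For a fixed set $U$ of size $k\ge1$, we have $\mathbb E\exp(\|(I-P_U)\mathbf g\|_2^2/4)\le2^{k/2}$, so

$$\mathbb P\big(\|(I-P_U)\mathbf g\|_2^2>2\tau^2k\big)\le\big(\sqrt2\,e^{-\tau^2/2}\big)^k\le\Big(\frac q{2N}\Big)^k.$$

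We sum over the at most $N^k$ sets of each size $k$. With probability at least $1-q$, the inequality $\|(I-P_U)\mathbf g\|_2^2\le2\tau^2\,\mathrm{card}(U)$ then holds for all $U$ at once. Together with (14), it gives

$$\|A(\mathbf x^\sharp-\mathbf x)\|_2^2=\|P_TA\mathbf x\|_2^2+\sigma^2\|(I-P_T)\mathbf g\|_2^2\le5\tau^2\bar nD\,\sigma^2.$$

Thus (5), (6), and (7) hold with probability at least $1-9q\ge1-p$, provided that $5\tau^2\bar nD\le t$.

To verify this last inequality, note that $\bar n\le e^h$. With (9), this gives $\tau=O(\sqrt{\ln N})$ and $\ln J=O(rh\sqrt{\ln N})$. It also follows from (9) that $(s/q)^{r/(r-1)}\le(s/q)(10N^2)^{2/r}$. Substituting into the definitions of $L$ and $D$, we find

$$5\tau^2\bar nD\le\frac s{p^2}\exp\Big(O\Big(\frac{\ln N}r+r^2h\sqrt{\ln N}\Big)\Big),$$

with absolute implied constants. By (9), the integer $r$ lies between $(\sqrt{\ln N}/h)^{1/3}$ and three times this number. Both terms in the exponent are therefore $O((\ln N)^{5/6}h^{1/3})$. Hence $5\tau^2\bar nD\le t$ once the constant $C$ in (3) is large enough, and Theorem 2 is proved. □
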